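# Multi-Parametric Linear-Quadratic Optimization Problems: Generic Types and Topological Moduli

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimization problems with a quadratic objective function in $n$ variables, $m<n$ affine equality constraints and $s$ affine inequality constraints. All coefficients are $C^1$-functions of $r$ real parameters. For $r=1$, Jonker, Still and Twilt proved that generically only three types of generalized critical points occur. For every $r$, we determine exactly which combinations of defects in linear independence, strict complementarity and non-degeneracy occur generically, and we give a normal form for their unfolding. For $r=2$ we obtain twelve types and finitely many local models, up to homeomorphisms that respect the parameter projection, the feasible set and the critical set. If $m+s\ge n\ge2$, no such classification exists for any $r\ge3$: every family in a non-empty open set has a continuum of inequivalent generalized critical points.

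**Keywords:** multi-parametric quadratic optimization, generalized critical points, normal forms, topological moduli

**AMS subject classification:** 90C31, 90C20, 58A35

## 1. Introduction

Consider a smooth constrained optimization problem in $\mathbb R^n$ which depends on a parameter $t\in\mathbb R^r$. A feasible pair $(\bar x,\bar t)$ is a *generalized critical point* (g.c. point) if the $x$-gradients of the objective function and of the active constraints are linearly dependent there. Every local minimizer is such a point. The regular g.c. points, said to be of type 1, satisfy three conditions:

1. the gradients of the active constraints are linearly independent (LICQ);
2. no multiplier of an active inequality vanishes (SC);
3. the Hessian of the Lagrange function is nonsingular on the tangent space of the active constraints (ND).

For $r=1$, Jongen, Jonker and Twilt [7] divided the g.c. points of generic families into five types. For linear-quadratic problems, Jonker, Still and Twilt [8], completing an argument sketched in [5], proved the *Theorem of the Three Types*: on a $C^1$-open and dense set of one-parameter families only the types 1, 2 and 5 remain. They point to several parameters, and especially two, as a further goal.

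The closest work on several parameters known to us concerns generic nonlinear problems. Günzel [3] shows that their stationary point sets are locally isomorphic, as stratified sets, to those of convex quadratic problems. His isomorphisms need not respect the projection to the parameter space. Hamada, Hayano and Teramoto [4] classify the constraint germs in generic families with at most four parameters, without an objective function. These results do not describe genericity *within* the linear-quadratic class, where a degeneracy can produce a whole affine space of critical points.

The present paper extends the theorem of [8] in three steps.

- For every $r$, we attach a symbol and an explicit weight to each g.c. point. An admissible symbol occurs generically if and only if its weight is at most $r$. The problem then has a normal form in which the degenerate coefficients are independent parameters (theorem 3.1).
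- For $r=2$ there are twelve types. Finitely many models describe the feasible set, the critical set and the indices, together with their dependence on the parameters (theorem 3.2).
- If $m+s\ge n\ge2$ and $r\ge3$, even countably many models do not suffice (theorem 3.3). For these sizes, a finite list of models therefore exists exactly when $r\le2$.

The use of stratifications and transversality follows [7,8], and the first two terms of our weight appear as codimensions in [8, table 2]. The idea that maps which collapse subspaces can have topological moduli goes back to Thom [12]; see also Nakai [9].

Section 2 contains the definitions, section 3 the results and section 4 two examples. The theorems are proved in section 5.

## 2. Generalities

Let $I$ and $J$ be disjoint index sets with $|I|=m<n$ and $|J|=s$. For $t\in\mathbb R^r$, $r\ge1$, consider

$$
PQ(t):\qquad \min_x\ f=\tfrac12x^TA(t)x+a(t)^Tx\quad\text{subject to}\quad g_i=0\ (i\in I),\quad g_i\le0\ (i\in J),
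$$

where $A(t)$ is symmetric and $g_i=D_i(t)x+d_i(t)$. Terms of $f$ that do not depend on $x$ are always ignored. The data of a single problem form a vector $q\in\mathbb R^N$, $N=\frac12n(n+3)+(m+s)(n+1)$. A *family* is a map $Q\in C^1(\mathbb R^r,\mathbb R^N)$, and this space carries the strong $C^1$-topology.

We write $\mathcal F$ for the set of feasible pairs $z=(x,t)$ and $\Sigma$ for the set of g.c. points. The *index quadruple* of a point of type 1 counts the negative and positive multipliers of the active inequalities, and the negative and positive eigenvalues of the restricted Hessian.

Let $\bar z=(\bar x,\bar t)\in\Sigma$, and let $K\supset I$ index the active constraints. A *basis* is a set $B\subset K$ indexing a maximal independent system of active gradients. With $t=\bar t$ fixed, put

$$L=\{x: g_K=0\},\qquad e=\dim L=n-|B|,\qquad c=|K|-|B|.$$

Let $L'\subset L$ be the set of critical points of $f|_L$. We call $\bar z$ *critical* if $\bar x\in L'$. This is automatic if $c=0$ or $e=0$. On $L'$ the equation $\nabla f+\sum_{i\in B}\eta_i\nabla g_i=0$ defines affine functions $\eta_i$. For critical $\bar z$ put

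$$Z=\{j\in B\cap J:\eta_j(\bar x)=0\},\qquad L''=\{x\in L':\eta_Z(x)=0\},$$

$$\nu=\dim L',\qquad \sigma=|Z|,\qquad\omega=\dim L''.$$

Thus $c$, $\sigma$ and $\nu$ measure the failure of LICQ, SC and ND, respectively.

**Definition 2.1.** The *symbol* and the *weight* $W$ of $(\bar z,B)$ are

$$(c,e),\qquad W=c(e+1),$$

if $\bar z$ is not critical, and

$$(c,e;\nu,\sigma,\omega),\qquad W=c(e+1)+\tfrac12\nu(\nu+3)+(\sigma-\nu+\omega)(\omega+1),$$

if $\bar z$ is critical. A tuple of non-negative integers is an *admissible symbol* if $e\le n$ and $m\le n-e+c\le m+s$, and moreover $c,e\ge1$ in the first case, and

$$\omega\le\nu\le e,\qquad \nu-\omega\le\sigma\le\min\{n-e,\ n-e+c-m\}$$

in the second. The symbol of a g.c. point is always admissible.

**Lemma 2.1 (Adapted coordinates).** Let $\bar z\in\Sigma$, let $B$ be a basis and put $\bar q=Q(\bar t)$. There are affine coordinates $(y,\xi)\in\mathbb R^B\times\mathbb R^e$ on $\mathbb R^n$, depending smoothly on $q$ near $\bar q$ and centred at $\bar x$ for $q=\bar q$, such that

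$$-g_B=y,\qquad -g_{K\setminus B}=\Gamma y+T\xi+\tau. \tag{1}$$

If $\bar z$ is critical, then in addition $\xi=(w,v)$, $v=(v',v'')\in\mathbb R^{\nu-\omega}\times\mathbb R^\omega$, and

$$
\begin{gathered}
f=\tfrac12w^TEw+\tfrac12v^TSv+\zeta^Tv+y^T\eta(v)+\tfrac12y^TGy,\\
\eta_{Z'}(v)=v',\qquad \eta_{Z\setminus Z'}(v)=\Lambda v'+Rv''+\rho .
\end{gathered}\tag{2}
$$

Here $Z'\subset Z$, the map $\eta$ is affine, $E,S,G$ are symmetric, and $E$ is nonsingular. Put $\beta=\eta(0)$, and

$$\Psi=(T,\tau)\quad\text{in the non-critical case},\qquad\Psi=(T,\tau,S,\zeta,R,\rho)\quad\text{in the critical case}.$$

Then $\Psi$ takes values in a space of dimension $W$, and $\Psi(\bar q)=0$. The map $q\mapsto(\Psi,\Gamma)$, respectively $q\mapsto(\Psi,\Gamma,\beta_{B\setminus Z},G)$, is a submersion at $\bar q$.

*Proof.* Complete $y=-g_B$ to a coordinate system by fixed affine functions $\xi$ that vanish at $\bar x$. Then (1) holds. At $\bar q$ every $g_i$, $i\in K$, is a linear combination of the components of $g_B$, so $T$ and $\tau$ vanish there for any choice of $\xi$.

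In the critical case choose $\xi=(w,v)$ such that, at $\bar q$, we have $f|_{y=0}=\frac12w^TEw$ with $E$ nonsingular. For $q$ near $\bar q$ we make two substitutions.

First replace $w$ by $E^{-1}\nabla_wf$, where $E=\nabla_w^2f$. This gives $f=\frac12w^TEw+F(y,v)$ with $F$ quadratic. Put $\eta(v)=\nabla_yF(0,v)$. At $\bar q$ the function $F(0,\cdot)$ is constant, $L'=\{y=0,w=0\}$, and $\eta(v)$ is the multiplier vector on $L'$. Hence $\eta_Z$ is linear of rank $\nu-\omega$ at $\bar q$.

Next choose $Z'\subset Z$ and $\omega$ components $v''$ of $v$ such that $(\eta_{Z'}(v),v'')$ is invertible as a function of $v$, and take it as the new $v$. This gives (2) with $\Psi(\bar q)=0$.

Finally, repeat the construction, starting from the coordinates just obtained at $\bar q$. If we keep these coordinates and vary the coefficients listed in the last assertion, formulas (1) and (2) define data for which both substitutions are the identity. So the map in question has a smooth right inverse through $\bar q$. □

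By composition with $Q$, the coefficients in (1) and (2) become $C^1$-functions of $t$. We write $G_Z$ for the principal submatrix of $G$ indexed by $Z$.

**Definition 2.2.** Suppose that the equality gradients are independent at $\bar z\in\Sigma$. Admit only bases containing $I$, and delete from $\Gamma,\beta,G$ all entries with an index in $I$. Then $\bar z$ is of a *type* in table 1 if, for some such basis and some adapted coordinates:

1. it has the listed symbol and satisfies the listed conditions at $\bar t$;
2. the components of $\Psi$, together with the vanishing entry in types 3b and 4b, have independent differentials at $\bar t$.

**Table 1.** The twelve types. An asterisk means that the symbol is required for all bases containing $I$.

| Type | Symbol | Conditions |
|---|---|---|
| 1 | $(0,e;0,0,0)$ | none |
| 2 | $(0,e;0,1,0)$ | $G_Z\ne0$ |
| 2a | $(0,e;0,2,0)$ | the entries and the determinant of $G_Z$ are non-zero |
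| 3a | $(0,e;1,0,1)$ | none |
| 3b | $(0,e;0,1,0)$ | $G_Z=0$ |
| 3c | $(0,e;1,1,0)$ | none |
| 4a | $(1,1)$ | all $\Gamma_j\ne0$ |
| 4b | $(1,0;0,0,0)^*$ | exactly one $\Gamma_j$ vanishes |
| 4c | $(1,1;0,0,0)^*$ | all $\Gamma_j\ne0$ |
| 5 | $(1,0;0,0,0)^*$ | all $\Gamma_j\ne0$ |
| 5a | $(1,0;0,1,0)$ | all $\Gamma_j\ne0$; the $\beta_j/\Gamma_j$ are distinct; $G_Z\neq0$ |
| 5b | $(2,0;0,0,0)^*$ | no minor of $\Gamma$, of any order, vanishes |

For $r=1$, condition 2 leaves only types 1, 2 and 5, and these are the types of [8]. In type 2, the condition $G_Z\neq0$ says that ND survives the deletion of the constraint in $Z$. The critical point of the reduced problem has $y_Z=-\rho/G_Z$, so it crosses that constraint with non-zero speed. In type 5, the conditions $d\tau\ne0$, $\Gamma_j\ne0$ and the asterisk are (ii), (iii) and (iv) of [8, definition 2.3].

**Definition 2.3.** Two g.c. points $z$ and $z^*$, possibly of different families, are *equivalent* if there are germs of homeomorphisms

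$$\Phi:(\mathcal F,z)\to(\mathcal F^*,z^*),\qquad\varphi:(\mathbb R^r,t)\to(\mathbb R^r,t^*)$$

such that the parameter component of $\Phi$ is $\varphi$ and $\Phi(\Sigma)=\Sigma^*$. They are *strictly equivalent* if $\Phi$ can be chosen to preserve also the sets of active inequalities (after a fixed renumbering), the set of points of type 1, and the index quadruples.

Table 2 lists our *models*. In it, $u,u_i,y_j$ are non-negative variables, $v,w_i$ are free variables, and $\epsilon,\epsilon_j\in\{\pm1\}$. In the first six rows one adds $\sum\pm y_j+\sum\pm w_i^2$ to the objective function. The number of variables minus the number of scalar relations is always $n-m$.

**Table 2.** The models.

| Type | Objective function | Relation |
|---|---|---|
| 1 | $0$ | none |
| 2 | $\frac12\epsilon u^2+t_1u$ | none |
| 2a | $\frac12(\epsilon_1u_1^2+\epsilon_2u_2^2)+bu_1u_2+t_1u_1+t_2u_2$ | none |
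| 3a | $\frac12t_2v^2+t_1v$ | none |
| 3b | $\frac12t_2u^2+t_1u$ | none |
| 3c | $uv+\frac12t_2v^2+t_1v$ | none |
| 4a | $v$ | $\sum\epsilon_jy_j=t_1+t_2v$ |
| 4b | $\epsilon u+\sum j\epsilon_jy_j$ | $\sum\epsilon_jy_j=t_1+t_2u$ |
| 4c | $\frac12\epsilon v^2+\sum j\epsilon_jy_j$ | $\sum\epsilon_jy_j=t_1+t_2v$ |
| 5 | $\sum j\epsilon_jy_j$ | $\sum\epsilon_jy_j=t_1$ |
| 5a | $\frac12\epsilon y_1^2+t_2y_1+\sum_{j\ge3}k_j\epsilon_jy_j$ | $\sum\epsilon_jy_j=t_1$ |
| 5b | $\sum\beta_jy_j$ | $\sum y_j\gamma_j=(t_1,t_2)^T$ |

In 2a, $b\in\{\pm\frac12,\pm2\}$. In 5a, the $k_j$ are distinct non-zero integers with $|k_j|\le n$. In 5b, $\gamma_j\in\mathbb R^2$ and $\beta_j\in\mathbb R$ are constants such that the matrices with columns $\gamma_j$ and $\binom{\gamma_j}{\beta_j}$ have no vanishing maximal minor; we fix one choice for each realizable sign pattern of these minors. For given $n-m$ there are thus finitely many models.

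## 3. Results

**Theorem 3.1 (Any number of parameters).** For every $r\ge1$ there is an open and dense set $\mathcal O_r\subset C^1(\mathbb R^r,\mathbb R^N)$ with the following properties.

(a) For $Q\in\mathcal O_r$, every g.c. point $\bar z$ and every basis, the $W$ components of $\Psi$ have independent differentials at $\bar t$. In particular $W\le r$, and these components can be taken as the first $W$ parameters in (1), (2).

(b) If moreover $W=r$, no minor of $\Gamma$ vanishes at $\bar t$. If in addition $\bar z$ is critical with $\nu=0$, the same holds for $G$ and for $\binom{\Gamma}{\beta^T}$, except for those minors which contain a zero row because $\beta_Z=0$.

(c) Conversely, every admissible symbol of weight at most $r$ occurs in all families of some non-empty open set.

Evaluating the weight gives the following bounds.

**Corollary 3.1.** Let $Q\in\mathcal O_r$. At most $n+r$ constraints are active at any feasible point, and LICQ holds wherever at most $n+1-r$ are active. At every g.c. point satisfying LICQ,

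$$\tfrac12\nu(\nu+1)+\max\{\nu,\sigma\}\le r.$$

**Theorem 3.2 (Theorem of the Twelve Types).** Let $r\le2$.

(a) For $Q\in\mathcal O_r$, each g.c. point is of exactly one of the types in table 1.

(b) A g.c. point of any of these types is strictly equivalent to the origin of a model of that type.

(c) For fixed $n,m,s$, points of different types are not strictly equivalent. If $r=2$, $n-m\ge2$ and $s\ge n-m+2$, each of the twelve types occurs in all families of some non-empty open set.

For $r=1$, part (a) is the Theorem of the Three Types.

**Theorem 3.3 (Topological moduli).** Let $n\ge2$, $s\ge1$, $m+s\ge2$ and

$$r\ge3+\max\{0,\ n-m-s\}.$$

Then there is a non-empty open set of families, each of which has a line segment of pairwise inequivalent g.c. points. The segment lies over a single parameter value, at which $f$ is strictly convex.

Theorems 3.2 and 3.3 together give a sharp threshold.

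**Corollary 3.2.** For $m+s\ge n\ge2$ the following are equivalent:

1. $r\le2$;
2. the g.c. points of an open and dense set of families form finitely many strict equivalence classes;
3. there is a dense set of families, each having at most countably many equivalence classes of g.c. points.

The condition $m+s\ge n$ holds whenever the feasible set can have a vertex. We do not determine the threshold for $n=1$ or $m+s<n$, nor for the coarser equivalence that disregards $\mathcal F$.

## 4. Examples

**Example 1.** Let $n=1$ and $r=2$. For the problem $\min\frac12t_2x^2+t_1x$, the critical set is the surface $t_2x+t_1=0$. It contains the whole line over $t=0$, whose points are of type 3a. A generic curve in the parameter plane misses the origin. Where it crosses $t_2=0$, the critical point escapes to infinity. The curve $(t,1-t)$ gives example 1 of [8].

Now consider

$$\min\tfrac12x^2\quad\text{subject to}\quad t_1+t_2x\ge0,\quad x\le1.$$

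Over $t=0$ every feasible point is a g.c. point. The point $x=0$ is of type 4c, the point $x=1$ is of type 4b, and the others are of type 4a. □

**Example 2.** Let $n=2$ and $r=3$, and consider

$$\min\,(x_1+1)^2+x_2^2\quad\text{subject to}\quad t_1x_1+t_2x_2+t_3\ge0,\quad x_1\ge0 .$$

The g.c. points $x=(0,x_2)$, $x_2>0$, over $t=0$ all have the symbol $(1,1)$. Yet the proof of theorem 3.3 shows that no two of them are equivalent.

The reason is that, as $t\to0$, the boundary of the first constraint can approach any line. An equivalence must therefore preserve lines over $t=0$, so it is projective there. The critical set forces it to preserve the level circles of $f$ as well. Together with the boundary $x_1=0$, this makes the distance from $(-1,0)$ an invariant. □

## 5. Proofs

We use four known results.

- Finitely many semialgebraic subsets of $\mathbb R^N$ are unions of strata of a finite Whitney stratification of $\mathbb R^N$ [2].
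- The $C^1$-maps transversal to all strata of such a stratification form an open and dense set in the strong $C^1$-topology [6,13].
- The Steiner point $\operatorname{st}(P)$ of a non-empty compact convex set $P$ lies in the relative interior of $P$ and is continuous in $P$ for the Hausdorff metric [10].
- A continuous injective map from an open convex subset of $\mathbb R^e$ to $\mathbb R^e$, $e\ge2$, which takes segments to segments is the restriction of a projective transformation [1,11].

**Construction of $\mathcal O_r$.** For $B\subset K\subset I\cup J$, let $X(K,B)$ be the set of data for which the gradients of $g_B$ are independent and $g_K$ vanishes on $\{g_B=0\}$. For $Z\subset B$, let $X(K,B,Z,\nu,\omega)$ be the subset on which the spaces $L'$ and $L''$, formed with $K,B,Z$, are non-empty and of dimensions $\nu$ and $\omega$. These are finitely many semialgebraic sets.

On $X(K,B)$ the identity $g_{K\setminus B}=\Gamma g_B$ defines $\Gamma$ as a semialgebraic function. On $X(K,B,Z,0,0)$, the function $f$ has exactly one critical point on each affine space $\{-g_B=y\}$. Its critical value is $\beta^Ty+\frac12y^TGy$ plus a constant, and this defines $\beta$ and $G$ as semialgebraic functions. On these sets, $\Gamma,\beta,G$ agree with the coefficients of lemma 2.1.

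We call *marked* the minors of $\Gamma$ and, when $\nu=0$, those of $G$ and $\binom{\Gamma}{\beta^T}$. Fix a Whitney stratification of $\mathbb R^N$ in which all the sets $X$, and the zero sets of the marked minors in them, are unions of strata. Let $\mathcal O_r$ be the set of families transversal to it. This set is open and dense.

**Lemma 5.1.** Let $Q\in\mathcal O_r$, let $\bar z\in\Sigma$ with basis $B$, and let $\mathcal S$ be the stratum through $\bar q$. Near $\bar q$, the map $\Psi$ vanishes on $\mathcal S$, and so does every marked minor that vanishes at $\bar q$.

Let $\chi$ consist of those entries of $\Gamma$ and, if $\bar z$ is critical with $\nu=0$, those diagonal entries of $G$, which vanish at $\bar q$. Then $(\Psi,\chi)\circ Q$ is a submersion at $\bar t$.

*Proof.* Let $q$ be near $\bar q$. By (1), $q\in X(K,B)$ if and only if $(T,\tau)=0$. In the critical case we then have

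$$L'=\{y=0,\ w=0,\ Sv+\zeta=0\},$$

which has dimension $\nu$ if and only if $(S,\zeta)=0$. If this holds, then

$$L''=\{y=0,\ w=0,\ v'=0,\ Rv''+\rho=0\},$$

which has dimension $\omega$ if and only if $(R,\rho)=0$. So $\Psi^{-1}(0)$ coincides locally with one of the sets $X$, and the first assertion follows from the choice of the stratification.

By lemma 2.1 the differential of $(\Psi,\chi)$ at $\bar q$ is onto. It annihilates $T_{\bar q}\mathcal S$. Since $T_{\bar q}\mathcal S+\operatorname{im}dQ(\bar t)=\mathbb R^N$, its restriction to $\operatorname{im}dQ(\bar t)$ is onto. □

**Proof of theorem 3.1.** Part (a) is contained in lemma 5.1.

(b) Transversality gives $\operatorname{codim}\mathcal S\le r=W$. Hence $\mathcal S$ contains a neighbourhood of $\bar q$ in the manifold $\Psi^{-1}(0)$. A marked minor which vanishes at $\bar q$ vanishes on such a neighbourhood. By the submersion property in lemma 2.1, it is then the zero polynomial in the entries of $\Gamma,\beta_{B\setminus Z},G$. This is the case only for the excepted minors.

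(c) By admissibility we can choose $K\supset I$, $B\subset K$ and $Z\subset B\cap J$ of cardinalities $n-e+c$, $n-e$ and $\sigma$. Define a family by (1) and (2) in fixed coordinates, with

$$\Psi=(t_1,\dots,t_W),\qquad E=\mathrm{Id},\qquad \eta_i\equiv1\ \ (i\in B\setminus Z),\qquad g_j\equiv-1\ \ (j\notin K),$$

and with the other coefficients constant. For a non-critical symbol take $f=\xi_1$ instead.

For every sufficiently close family $\tilde Q$, the map $\Psi\circ\tilde Q$ has a zero near $t=0$. At that parameter value, (1) and (2) show that the origin of the adapted coordinates is a g.c. point with the prescribed symbol. □

The homeomorphisms for theorem 3.2 are built from the following lemma.

**Lemma 5.2.** (a) Let $\theta_i,\theta_i^*$, $1\le i\le l$, be continuous real functions of a parameter $t$ in a compact metric space, with $\operatorname{sign}(\theta_i-\theta_j)=\operatorname{sign}(\theta^*_i-\theta^*_j)$ for all $i,j$. Then there are increasing homeomorphisms $h_t$ of $\mathbb R$ such that $(y,t)\mapsto(h_t(y),t)$ is a homeomorphism and

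$$h_t(\theta_i(t))=\theta_i^*(t),\qquad |h_t(y)-y|\le\max_i|\theta_i^*(t)-\theta_i(t)|.$$

(b) Let $\ell_i,\ell_i^*$, $1\le i\le l$, $l\ge2$, be $C^1$-functions vanishing at $0\in\mathbb R^2$. Suppose that for $i\ne j$ the Jacobian determinants of $(\ell_i,\ell_j)$ and $(\ell_i^*,\ell_j^*)$ at $0$ are non-zero and of equal sign. Then there is a homeomorphism $\varphi$ of a small closed disc about $0$ with $\varphi(0)=0$ and $\operatorname{sign}(\ell_i^*\circ\varphi)=\operatorname{sign}\ell_i$ for all $i$.

*Proof.* (a) Interpolate linearly between the points $(\theta_i,\theta_i^*)$ and continue with slope one. This gives the bound. On each of the finitely many closed sets where a fixed weak ordering of the $\theta_i$ holds, the graph is a polygonal line with continuously moving vertices. So $(y,t)\mapsto h_t(y)$ is locally bounded and has a closed graph, and is therefore continuous. The inverse is obtained by interchanging $\theta$ and $\theta^*$.

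(b) In polar coordinates $(\varrho,\vartheta)$, the function $\ell_i/\varrho$ and its $\vartheta$-derivative extend continuously to $\varrho=0$. For small $\varrho\ge0$ it therefore has two simple zeros on the circle, which depend continuously on $\varrho$. Label them by the direction of the sign change. The cyclic order of all $2l$ labelled zeros is determined by the signs of the Jacobians. Apply (a) to the angle over one full turn, with $\varrho$ as parameter, and leave $\varrho$ unchanged. □

**Proof of theorem 3.2(a).** Suppose that the equality gradients are dependent at a feasible point. Choose a basis $B$ containing a maximal independent set $I_0\subsetneq I$. The row of $\Gamma$ belonging to an omitted equality vanishes in the columns $B\setminus I_0$. Lemma 5.1 gives

$$r\ge(e+1)+(n-e-|I_0|)\ge n-m+2\ge3,$$

a contradiction. So we may use bases containing $I$. Each has $W\le2$.

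*Case $c=0$.* Either $\nu=0$ and $\sigma\le2$, or $\nu=1$ and $(\sigma,\omega)\in\{(0,1),(1,0)\}$. The first alternative gives type 1, type 2 or 3b, and, by theorem 3.1(b), type 2a. The second gives types 3a and 3c.

*Case $(c,e)=(1,1)$ or $(2,0)$.* The first term of $W$ already equals 2. Hence $\nu=\sigma=0$ for every basis if the point is critical. By theorem 3.1(b) we obtain type 4a, 4c or 5b.

*Case $(c,e)=(1,0)$.* If some basis has $\sigma=1$, its weight is 2, and theorem 3.1(b) gives type 5a. Otherwise all bases have $\sigma=0$. By lemma 5.1 at most one $\Gamma_j$ vanishes, which gives type 5 or 4b.

In every case the condition on differentials follows from lemma 5.1. The types exclude one another. For this, note that when $c=1$ the vanishing $\Gamma_j$ correspond to the inequalities absent from the unique linear relation among the active gradients, so their number does not depend on the basis. □

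**Proof of theorem 3.2(b).** We work near $\bar z$, discard the inactive constraints and put $y_i=0$ for $i\in I$. We may multiply variables by positive $C^1$-functions of $t$, and use the independent functions of definition 2.2, rescaled in this way, as parameters. An asterisk refers to the model.

*Types 1, 2, 3a, 3b, 3c.* Write $u=y_Z$. At all nearby g.c. points, $w=0$ because $E$ is nonsingular, and $y_j=0$ for $j\notin Z$ because $\partial f/\partial y_j\ne0$. These variables make constant contributions to the indices, the same as suitable terms $\pm w_i^2$ and $\pm y_j$. So it suffices to treat the restriction of $f$ to the variables $(u,v)$.

In types 1, 2, 3a and 3b, this restriction is the model after scaling. In type 3c it is $\frac12Sv^2+\zeta v+uv+\frac12G_Zu^2$. Let $\alpha(t)$ be the solution of $S\alpha^2+2\alpha+G_Z=0$ near $-G_Z/2$. Substituting $v+\alpha u-\zeta\alpha/(1+S\alpha)$ for $v$ gives

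$$(1+S\alpha)uv+\tfrac12Sv^2+\frac{\zeta}{1+S\alpha}\,v,$$

which is again the model after scaling.

*Type 2a.* The same reduction gives $\frac12u^TH(t)u+t^Tu$, where $H$ has diagonal entries $\epsilon_1,\epsilon_2$ and off-diagonal entry $b(t)$. Choose $b^*\in\{\pm\frac12,\pm2\}$ in the component of $\{b: b\ne0,\ b^2\neq\epsilon_1\epsilon_2\}$ that contains $b(0)$. The inertia of $H$ is constant on this component. Put $\alpha_i=-\epsilon_it_i$ and $\pi=-H^{-1}t$, so that

$$\alpha_1-\pi_1=\epsilon_1b\pi_2,\qquad\alpha_2-\pi_2=\epsilon_2b\pi_1. \tag{3}$$

The g.c. points are those of $(0,0)$, $(\alpha_1,0)$, $(0,\alpha_2)$, $(\pi_1,\pi_2)$ which are feasible. The multipliers at $(0,0)$ are $-\epsilon_i\alpha_i$. The multiplier at $(\alpha_1,0)$ is $(\epsilon_1b^2-\epsilon_2)\pi_2$, and symmetrically at $(0,\alpha_2)$.

By (3), the pairwise Jacobians of $\alpha_1,\alpha_2,\pi_1,\pi_2$ at $0$ do not vanish for any $b(0)$ in the chosen component. Lemma 5.2(b) gives a homeomorphism $\varphi$ matching the signs of these four functions with those of the model. By (3) again, the numbers $0,\alpha_i,\pi_i$ are ordered in the same way as $0,\alpha_i^*\circ\varphi,\pi_i^*\circ\varphi$. Applying lemma 5.2(a) to each coordinate $u_i$ yields a strict equivalence.

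*Preparation for types 4a, 4b, 4c, 5, 5a.* Introduce the slack of the non-basic inequality as one more variable $y_j$. After scaling, (1) becomes the relation in table 2. In type 4b, $u$ is the slack with vanishing coefficient in $\Gamma$; where $u>0$, we treat it as $v$. In types 5 and 5a, all terms and conditions involving $v$ are omitted.

Let $\operatorname{supp}y=\{j:y_j>0\}$. LICQ holds if and only if $y\ne0$, or $v$ is present and $t_2\ne0$. A feasible point satisfying LICQ is a g.c. point if and only if, for some $\lambda$,

$$\epsilon_jf_{y_j}=\lambda\quad(j\in\operatorname{supp}y),\qquad f_v=-\lambda t_2. \tag{4}$$

The multiplier of $y_j\ge0$ is then $f_{y_j}-\epsilon_j\lambda$. Put $b_j=\epsilon_jf_{y_j}(\bar z)$. If $\bar z$ is critical, the basis that omits $y_i$ has the multipliers $\epsilon_j(b_j-b_i)$. So in types 4b, 4c and 5 the $b_j$ are distinct, and we number them increasingly.

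*Type 5.* By (4), the nearby g.c. points are the feasible points with $|\operatorname{supp}y|\le1$. A point with support $\{i\}$ is a vertex whose multipliers have the signs of $\epsilon_j(j-i)$. Thus the identity is a strict equivalence with the model.

*Type 4a.* We may assume $f_v(\bar z)>0$. If $y\ne0$, then $\lambda$ is bounded and (4) fails near $\bar z$. So $\Sigma=\mathcal F\cap\{y=0\}$. For $t_2\ne0$ the multipliers $f_{y_j}+\epsilon_jf_v/t_2$ have the signs of $\epsilon_jt_2$. Again the identity is a strict equivalence.

*Type 4b.* Here $f_u(\bar z)\ne0$; let $\epsilon$ be its sign. On $u>0$ the description is that of type 4a, with $\epsilon\epsilon_jt_2$ in place of $\epsilon_jt_2$. On $u=0$ it is that of type 5, with one more multiplier $f_u+\lambda t_2$, of sign $\epsilon$. The identity is a strict equivalence.

*Type 5a.* Let $Z=\{1\}$ and let $y_2$ be the non-basic slack. Scale $y_1$ first, then the relation, then the other variables. In this way we also achieve $f=\frac12\epsilon y_1^2+t_2y_1$ on the face where $y_j=0$ for all $j\ge3$. We have $b_1=b_2=0$, and the other $b_j$ are distinct and non-zero. Choose the $k_j$ with the same signs and order as these $b_j$.

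By (4), the support of a nearby g.c. point is either $\{i\}$ with $i\ge3$, or a subset of $\{1,2\}$. The first case is as in type 5. In the second, the equations (4), the restricted Hessian and the multipliers of $y_1,y_2$ are those of the model. Since $\lambda$ is small, the other multipliers have the signs of $\epsilon_jk_j$. So the identity is a strict equivalence.

*Type 4c.* Calling the single variable $w$ in (2) $v$, we have

$$f=\tfrac12\epsilon v^2+\sum\epsilon_jb_j(t)y_j+\tfrac12y^TG(t)y,\qquad b_j(0)=b_j .$$

Put

$$\ell_j=t_1-\epsilon b_j(t)t_2^2,\qquad \alpha_j=\frac{\epsilon_j\ell_j}{1+\epsilon G_{jj}t_2^2}=\epsilon_jt_1+O(t_2^2).$$

Solving (4), we find that the nearby g.c. points are the following.

- The feasible points with $y=0$. For $t_2\ne0$ their multipliers are $-\epsilon\epsilon_j\ell_j/t_2^2$.
- For each $i$ with $\alpha_i>0$, one point with support $\{i\}$ and $y_i=\alpha_i$. Its coordinate $v$ is determined by the relation if $t_2\ne0$, and is $0$ if $t_2=0$. Its multipliers have the signs of $\epsilon_j(j-i)$, and its restricted Hessian has the sign $\epsilon$.

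The function $\ell_j$ increases in $t_1$ and vanishes on a curve $t_1=\theta_j(t_2)=(\epsilon b_j+o(1))t_2^2$. In the model, $\theta_j^*=\epsilon jt_2^2$. Lemma 5.2(a), with parameter $t_2$, gives $\varphi(t)=(t_1^*,t_2)$ such that

$$t_1^*-t_1=O(t_2^2),\qquad\operatorname{sign}(\ell_j^*\circ\varphi)=\operatorname{sign}\ell_j.$$

Hence $\alpha_j$ and $\alpha_j^*\circ\varphi$ have the same sign and differ by $O(t_2^2)$. A second application of the lemma gives maps $y_j\mapsto y_j^*$ which fix $0$, take $\alpha_j$ to $\alpha_j^*\circ\varphi$, and satisfy $y_j^*-y_j=O(t_2^2)$. Finally put

$$v^*=v+\frac{\sum\epsilon_j(y_j^*-y_j)-(t_1^*-t_1)}{t_2}\quad(t_2\ne0),\qquad v^*=v\quad(t_2=0).$$

The added term is $O(t_2)$ and does not depend on $v$. So $(y,v,t)\mapsto(y^*,v^*,\varphi(t))$ is a local homeomorphism, equal to the identity on $t_2=0$. It preserves the relation and the supports. By the above list it is a strict equivalence.

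*Type 5b.* In terms of all $p=n-m+2$ slacks, (1) reads $\sum y_j\gamma_j(t)=t$, where the $\gamma_j$ are the columns of $(-\Gamma,\mathrm{Id})$. They are pairwise independent. The bases arise by omitting any two slacks. By Cramer's rule, their multipliers are, up to fixed signs, quotients of $3\times3$ minors of the matrix with columns $\binom{\gamma_j}{f_{y_j}}$ by $2\times2$ minors of $(\gamma_j)$. So none of these minors vanishes at $\bar z$. Take the model with the same sign pattern.

In both problems, the nearby g.c. points are the feasible points with $|\operatorname{supp}y|\le2$. Those with $|\operatorname{supp}y|=2$ are the points of type 1, and their indices are determined by the support and the sign pattern. It remains to construct a homeomorphism of the feasible sets, over some $\varphi$, which preserves supports.

Apply lemma 5.2(b) to $\ell_j=\det(\gamma_j(t),t)$ to obtain $\varphi$ on a small closed disc. Put $\gamma_0=-t$ and consider the polytopes

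$$P(t)=\Big\{(y_0,\dots,y_p)\ge0:\ \sum_{j=0}^py_j=1,\ \sum_{j=0}^py_j\gamma_j(t)=0\Big\}.$$

Division by $y_0$ identifies the part $y_0>0$ with the feasible set. The vertices of $P(t)$ correspond to the minimal positively dependent subsets of $\gamma_0,\dots,\gamma_p$. These subsets are determined by the signs of the determinants $\det(\gamma_i,\gamma_j)$. Hence the same supports occur in $P(t)$ and $P^*(\varphi(t))$, and this matches their face lattices.

For $Y\subset\{0,\dots,p\}$ let $F_Y(t)$ be the face of points with support in $Y$. The set $\{t:F_Y(t)\ne\emptyset\}$ is compact, and we claim that $F_Y$ is Hausdorff continuous on it. Upper semicontinuity follows from compactness, and it suffices wherever $F_Y(t)$ is a single point. Otherwise each relative interior point has $y_i,y_j>0$ for two indices $i,j\ge1$. For nearby parameters we can solve the equation for these two coordinates and renormalize. This proves lower semicontinuity.

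For every chain $Y_1\subset\dots\subset Y_l$ with $F_{Y_1}(t)\neq\emptyset$ and all convex weights $\lambda_i$, define

$$\sum\lambda_i\operatorname{st}\big(F_{Y_i}(t)\big)\ \longmapsto\ \sum\lambda_i\operatorname{st}\big(F^*_{Y_i}(\varphi(t))\big).$$

For fixed $t$ this is the simplicial isomorphism between the barycentric subdivisions formed with Steiner points. It is bijective and preserves supports. The graph of the total map is a finite union of continuous images of compact sets. So it is compact, and the total map is a homeomorphism. Its restriction to $y_0>0$ fixes the origin and is the required strict equivalence. □

**Proof of theorem 3.2(c).** We read off three invariants from the models: the germ of $\Sigma\cap\{t=\bar t\}$, the number $p$ of active inequalities, and the number of active sets that occur at nearby points of type 1.

- The germ is a point for types 1, 2, 2a, 5, 5a, 5b. The first three have $p\le n-m$, with 1, 2 and 4 active sets. Types 5 and 5a have $p=n-m+1$, with $p$ and $p+1$ active sets. Type 5b has $p=n-m+2$.
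- The germ is a half-line for type 3b, where $p\le n-m$, and for type 4b, where $p=n-m+1$.
- The germ is a line for the other types. Types 3a and 3c have $p<n-m$, with 1 and 2 active sets. Types 4a and 4c have $p=n-m$, with 1 and $p+1$ active sets.

So the types are distinguished.

Under the stated size conditions, each symbol in table 1 can be realized with $I\subset B$. Repeat the construction of theorem 3.1(c), using the vanishing entry as the second parameter in types 3b and 4b. Choose the other entries of $\Gamma,\beta_{B\setminus Z},G$ in general position. Every nearby family meets the common zero set of $\Psi$ and, where present, that entry. On this zero set the remaining conditions of definition 2.2 are open. □

**Proof of theorem 3.3.** Put $k=\min\{n,m+s\}$ and $e=n-k+2$. Then $k\ge2$, $m<k$, $e\ge2$ and $r\ge e+1$. Write $x=(y_1,\dots,y_{k-2},\xi)$ with $\xi\in\mathbb R^e$, and put

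$$\ell_t(\xi)=t_1\xi_1+\dots+t_e\xi_e+t_{e+1}.$$

Let $I=\{1,\dots,m\}$, and consider the family

$$f=|y|^2+(\xi_1+1)^2+\xi_2^2+\dots+\xi_e^2,$$

$$g_i=-y_i\ \ (i\le k-2),\qquad g_{k-1}=\sum_{i\le k-2}y_i-\ell_t(\xi),\qquad g_k=-\xi_1,\qquad g_i=-1\ \ (i>k).$$

Let $Q$ be any family sufficiently close to this one. Use $-g_1,\dots,-g_{k-2},-g_k$ as the new coordinates $y_1,\dots,y_{k-2},\xi_1$. Then $y_{k-1}:=-g_{k-1}=\Gamma y+T\xi+\tau$, with all $\Gamma_i$ near $-1$. The functions $(T,\tau,t_{e+2},\dots,t_r)$ form a $C^1$-coordinate system near a common zero, and we call them $t$ again.

We work in a fixed ball about $x=0$, in which the constraints with $i>k$ are strictly satisfied. After rescaling the $y_i$, the feasible set is

$$\sum_{i=1}^{k-1}y_i=\ell_t(\xi),\qquad y_i=0\ \ (i\le m),\qquad y_i\ge0\ \ (i>m),\qquad \xi_1\ge0 . \tag{5}$$

Over $t=0$ this is the half-space $H=\{y=0,\ \xi_1\ge0\}$, all of whose points are g.c. points. On the space $\{y=0\}$, the objective function at $t=0$ is $f_0(\xi)=\|\xi-o\|^2$ for some Euclidean norm and some centre $o\notin H$.

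Near a point of $H\times\{0\}$, the g.c. points with $\xi_1>0$ are given by

$$y=0,\qquad\ell_t(\xi)=0,\qquad (t_1,\dots,t_e)\in\mathbb R\,\nabla_\xi f. \tag{6}$$

Indeed, $\nabla_\xi f\ne0$ there, so $\nabla f$ and any $k-2$ of the first $k-1$ constraint gradients are independent. Hence all $k-1$ constraints must be active, and then linear dependence is the last condition in (6).

Choose a segment in $\partial H$ on which $f_0$ is strictly monotone. Suppose that $(\Phi,\varphi)$ is an equivalence between two of its points $\bar\xi$ and $\bar\xi^*$. We show that $f_0(\bar\xi)=f_0(\bar\xi^*)$, which proves the theorem.

Over $t=0$, the map $\Phi$ induces a local homeomorphism $h$ of $H$. By invariance of domain, $h$ preserves $\partial H$ and the interior of $H$. Let $U\subset\operatorname{int}H$ be a small open half-ball at $\bar\xi$.

*Step 1: $h$ is projective.* Say that a sequence of parameters tending to $0$ has *direction* $\theta\in\mathbb R^{e+1}$ if the normalized vectors $(t_1,\dots,t_{e+1})$ converge to $\theta$. If these vectors all vanish, put $\theta=0$. Every sequence tending to $0$ has a subsequence with a direction.

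By (5), an interior point of $H$ is a limit of feasible points over a sequence with direction $\theta$ if and only if it lies in

$$C_\theta=\{\ell_\theta\ge0\}\quad(m<k-1),\qquad\text{respectively}\qquad C_\theta=\{\ell_\theta=0\}\quad(m=k-1).$$

Necessity follows by normalizing and passing to the limit. For sufficiency, the case $\theta=0$ is clear. If $\ell_\theta(\xi)>0$ and $m<k-1$, keep $\xi$ fixed and take $y_{k-1}=\ell_t(\xi)$. If $\ell_\theta(\xi)=0$ and $\theta\ne0$, take $y=0$ and the nearest point to $\xi$ on the hyperplane $\ell_t=0$.

Now let $\{\ell_\theta=0\}$ be a hyperplane meeting $U$, and take any sequence with direction $\theta$. After passing to a subsequence, its image under $\varphi$ has a direction $\theta^*$. Continuity of $\Phi$ and $\Phi^{-1}$ gives $h(U\cap C_\theta)=h(U)\cap C_{\theta^*}$. Taking boundaries relative to $U$ and $h(U)$, we see that $\{\ell_{\theta^*}=0\}$ is a hyperplane and

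$$h\big(U\cap\{\ell_\theta=0\}\big)=h(U)\cap\{\ell_{\theta^*}=0\}. \tag{7}$$

A line is an intersection of hyperplanes. So $h$ maps its trace on $U$ onto the trace of an affine subspace on $h(U)$, and this subspace has dimension one by invariance of domain. Thus $h$ takes segments to segments. It is therefore projective on $U$, and by continuity on $\overline U$.

*Step 2: $h$ preserves the level spheres of $f_0$.* Fix $\xi\in U$. For small $\delta>0$, the implicit function theorem gives a solution $t(\delta)\to0$ of

$$(t_1,\dots,t_e)=\delta\,\nabla_\xi f(0,\xi,t),\qquad\ell_t(\xi)=0,\qquad t_{e+2}=\dots=t_r=0.$$

By (6), the points $(0,\xi,t(\delta))$ are g.c. points. As $\delta\to0$, their parameters have a direction $\theta$ for which $\{\ell_\theta=0\}$ is tangent at $\xi$ to the level sphere of $f_0$.

Their images under $\Phi$ are g.c. points tending to $(0,h(\xi),0)$, and so they satisfy (6) as well. Along a subsequence with image direction $\theta^*$, we normalize (6) and pass to the limit. This shows that $\{\ell_{\theta^*}=0\}$ is tangent at $h(\xi)$ to the level sphere. By (7), $h$ maps tangent hyperplanes of level spheres to tangent hyperplanes of level spheres. Hence $f_0\circ h$ is locally constant on the level spheres in $U$.

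*Step 3: $h$ is an isometry.* A nonsingular quadric is determined by an open piece. So the projective map $h$ takes infinitely many spheres with centre $o$ onto such spheres. In homogeneous coordinates $(\xi_0,\xi)$, it therefore preserves the pencil of quadratic forms spanned by $\|\xi-\xi_0o\|^2$ and $\xi_0^2$.

Up to factors, these two forms are the only singular members of the pencil. Their ranks are $e\ge2$ and $1$, so each is preserved up to a factor. This means that $h$ is a similarity with fixed point $o$. It maps the hyperplane $\partial H$ to itself, and $o\notin\partial H$, so its ratio is 1. Consequently $f_0(\bar\xi^*)=f_0(h(\bar\xi))=f_0(\bar\xi)$. □

## References

[1] S. Artstein-Avidan, D. Florentin and V. Milman, Order isomorphisms on convex functions in windows, in: *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2050 (Springer, Berlin, 2012) pp. 61–122.

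[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, Berlin, 1998).

[3] H. Günzel, Stationary point sets: convex quadratic optimization is universal in nonlinear optimization, arXiv:1210.6817.

[4] N. Hamada, K. Hayano and H. Teramoto, Characterization of generic parameter families of constraint mappings in optimization, J. Singularities 28 (2025) 104–147.

[5] M. Henn, P. Jonker and F. Twilt, On the critical sets of one-parameter quadratic optimization problems, in: Lecture Notes in Economics and Mathematical Systems 429 (Springer, Berlin, 1995).

[6] H.Th. Jongen, P. Jonker and F. Twilt, *Nonlinear Optimization in $\mathbb R^n$, Part II. Transversality, Flows, Parametric Aspects* (Peter Lang, Frankfurt, 1986).

[7] H.Th. Jongen, P. Jonker and F. Twilt, Critical sets in parametric optimization, Math. Programming 34 (1986) 333–353.

[8] P. Jonker, G. Still and F. Twilt, One-parametric linear-quadratic optimization problems, Ann. Oper. Res. 101 (2001) 221–253.

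[9] I. Nakai, On topological types of polynomial mappings, Topology 23 (1984) 45–66.

[10] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. (Cambridge University Press, Cambridge, 2014).

[11] B. Shiffman, Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball, Enseign. Math. 41 (1995) 201–215.

[12] R. Thom, La stabilité topologique des applications polynomiales, Enseign. Math. 8 (1962) 24–33.

[13] D. Trotman, Stability of transversality to a stratification implies Whitney (a)-regularity, Invent. Math. 50 (1979) 273–277.
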